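\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}

\begin{document}

\title{The Synaptic Cost of Spikes in Heterogeneous Networks of Excitable Quadratic Integrate-and-Fire Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Neurons of one type differ in their spike thresholds, and mean-field models describe how these differences shape steady and oscillatory activity.
How many spikes can a shared synaptic input draw from such a population when its time course is arbitrary?
We answer this question for excitable quadratic integrate-and-fire neurons with infinite peak and reset potentials, hyperpolarizing adaptation, and shared inhibition that reverses at or below rest.
If the neurons differ only in threshold, or only in bias current, the least integrated excitatory conductance needed for given spike counts is an explicit sum, approached by isolated pulses.
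Neither temporal summation nor shunting inhibition lowers it.
This formula holds for all spike counts if and only if less excitable neurons never relax more slowly.
For other populations we bound the saving in terms of an effective number of membrane time constants.
For all-to-all networks with threshold heterogeneity, we find the exact coupling below which activity dies out for every synaptic kernel.
Above it, fast synapses with suitable axonal delays can sustain firing in the absence of inhibition and adaptation.
\end{abstract}

\maketitle

\section{The Study of Heterogeneity Under Arbitrary Input}

Spike thresholds vary among neurons of the same type.
Gast, Solla and Kennedy brought this variability into the mean-field theory of quadratic neurons \cite{mpr,gsk}.
They found that it linearizes the steady response of an excitatory population and shrinks the range in which the population is bistable.
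Later work developed the theory and extended it to fitted threshold distributions \cite{gsk2,gast26}.

What is the largest response that such a population can give to a fixed amount of excitation?
For one neuron the best input is a train of brief pulses, each just large enough to cross threshold.
A heterogeneous population has no common best pulse size.
A well-chosen waveform might use the same excitation twice, firing low-threshold cells repeatedly while summating in high-threshold cells.
Shunting inhibition might help too, since it speeds up recovery after a spike.
The question concerns all waveforms at once, so a bifurcation diagram does not settle it.
Related work in optimal control treats minimum-energy inputs for ensembles of phase models \cite{li}, minimum-charge entrainment of a collective rhythm \cite{pyragas}, and the energy needed for one spike \cite{tong}.

Here we study excitable quadratic neurons with shared conductances, under assumptions (A1)--(A3) below.
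We find the least excitation needed for given spike counts under threshold heterogeneity, and identify all populations for which the same formula holds (Theorem 1).
We then bound the effects of input timing (Theorem 2) and of arbitrary time constants (Theorem 3).
Finally, we obtain the critical coupling for persistent activity in all-to-all networks whose kernels and delays are free (Theorem 4).

To do so, we count spikes as eigenvalues of a linear operator.
The closest earlier result comes from spectral theory.
Hundertmark, Lieb and Thomas proved that the negative eigenvalues $-\kappa_j^2$ of $-d^2/dt^2-V$ obey $\sum_j\kappa_j\le\frac12\int V_+$ \cite{hlt}.
For threshold heterogeneity with current input, zero bias and no inhibition, the lower bound in Theorem 1 would be a restatement of their theorem, and we borrow their telescoping argument.
With an excitatory conductance alone, a neuron can be written as a Dirac equation with a scalar potential.
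The cost of one spike then corresponds to a bound of Gontier and Van Den Bosch \cite{gvdb}; see \cite{fs} for sums of Dirac eigenvalues.

Our problem differs from these in two ways.
The neurons need not correspond to the energies of a single operator.
Also, inhibition removes the conserved trace that appears in \cite{hlt}.
We work instead with tails of a Fredholm determinant, which remain monotone under inhibition.

\section{Spike Counts of Heterogeneous Neurons with Shared Conductances}

\subsection{The Spiking Population}

We consider $N$ neurons of Izhikevich form \cite{izh,gsk},
\begin{align}
C\dot v_i={}&k_i(v_i-v_{r,i})(v_i-v_{\theta,i})+I_i-u_i(t)\nonumber\\
&+g_e(t)(E_e-v_i)+g_h(t)(E_h-v_i),\label{eq:v}
\end{align}
with $k_i>0$, $v_{\theta,i}>v_{r,i}$, and constant bias currents $I_i$.
The excitatory conductance $g_e$ and the inhibitory conductance $g_h$ are common to all neurons.
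We assume the following throughout.

(A1) A neuron spikes when $v_i$ reaches $+\infty$ and is then reset to $-\infty$.

(A2) Each neuron is excitable. That is, $k_i(v-v_{r,i})(v-v_{\theta,i})+I_i$ has two real roots, and they satisfy $E_h\le v_i^-<v_i^+<E_e$.

(A3) The functions $g_e$, $g_h$ and $u_i$ are nonnegative, measurable and locally bounded.

Assumption (A1) also underlies the mean-field theory.
Assumption (A2) excludes tonically firing cells and untruncated Lorentzian distributions.
Assumption (A3) admits spike-triggered adaptation, whether global or neuron-specific.
It need not hold when the recovery variable depends on voltage, as it does for $b\ne0$ in \cite{gsk}.

In the variable $x_i=(v_i-v_i^-)/(v_i^+-v_i^-)$, eq.~\eqref{eq:v} reads
\begin{equation}
\dot x_i=\sigma_ix_i(x_i-1)+a(t)(q_i^{-1}-x_i)-h(t)x_i-f_i(t),\label{eq:x}
\end{equation}
where $a=g_e/C$, $h=g_h/C$, and
\begin{gather*}
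\sigma_i=\frac{k_i(v_i^+-v_i^-)}{C},\qquad q_i=\frac{v_i^+-v_i^-}{E_e-v_i^-}\in(0,1),\\
f_i=\frac{u_i+g_h(v_i^--E_h)}{C(v_i^+-v_i^-)}\ge0 .
\end{gather*}
Rest is at $x_i=0$ and threshold is at $x_i=1$.
The \emph{relaxation rate} $\sigma_i$ is the inverse of the membrane time constant at rest.
We measure the amount of excitation by $A=\int a\,dt$.

An instantaneous pulse with integral $\alpha$ acts as
\begin{equation}
x_i\mapsto e^{-\alpha}x_i+(1-e^{-\alpha})/q_i.\label{eq:pulse}
\end{equation}
It lifts a resting neuron above threshold exactly when $\alpha$ exceeds the neuron's \emph{cost}
\begin{equation}
c_i=-\ln(1-q_i)=\ln\frac{E_e-v_i^-}{E_e-v_i^+}.\label{eq:cost}
\end{equation}

We call a population \emph{ordered} if it contains no pair with $c_i>c_l$ and $\sigma_i<\sigma_l$.
Both forms of heterogeneity studied in \cite{gsk} are ordered.
Indeed, with $W=[(v_\theta-v_r)^2-4I/k]^{1/2}$ we have
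\[
\sigma=\frac{kW}{C},\qquad \tanh\frac c2=\frac{W}{2E_e-v_r-v_\theta}.
\]
Both quantities increase with $v_\theta$, and both decrease with $I$.

\subsection{Derivation of the Spike-Count Spectrum}

Fix $T>0$ and set $a=h=0$ after time $T$, which does not affect earlier spikes.
For complex $z$ with $\sigma=\mathrm{Re}\,z>0$ and for $\varphi\in L^2(0,\infty)$, let $\xi=B_z\varphi$ solve
\begin{equation}
\dot\xi=-\tfrac12(z+a+h)\xi+\sqrt a\,\varphi,\qquad \xi(0)=0.\label{eq:filter}
\end{equation}
The kernel of $B_z$ is $\sqrt{a(s)}\exp[-\frac12\int_s^t(z+a+h)]$ for $s<t$, and zero otherwise.
Define $M_z=\sigma B_z^*B_z$.
Since $a,h\ge0$, the kernel gives
\begin{equation}
\mathrm{tr}\,M_z\le A,\quad |M_z(s,t)|\le\sqrt{a(s)a(t)}\,e^{-\sigma|s-t|/2}.\label{eq:trace}
\end{equation}
By dominated convergence of the Hilbert--Schmidt norm, $\|M_z\|\to0$ as $\sigma\to\infty$.

If $U$ denotes multiplication by $e^{iyt/2}$, then $B_{\sigma+iy}=U^*B_\sigma U$.
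The eigenvalues of $M_z$ therefore depend only on $\sigma$.
We write them as $\lambda_1(\sigma)\ge\lambda_2(\sigma)\ge\dots\ge0$.
Their link to spikes is a form of Sturm's oscillation theorem and of the Birman--Schwinger principle.

\medskip\noindent\textbf{Lemma 1.}
\emph{Consider a neuron with parameters $\sigma$ and $q$.}

\emph{(a) Suppose it starts at rest and fires at least $j$ times in $[0,T]$, or starts anywhere and fires at least $j+1$ times in $[0,T]$. Then $\lambda_j(\sigma)\ge q$.}

\emph{(b) Suppose it starts at rest, $f=0$, and $\lambda_j(\sigma)>q$. Then it fires at least $j$ times in $[0,\infty)$.}

\medskip\noindent\emph{Proof.}
Put $x=-\dot\psi/(\sigma\psi)$ and $w(t)=\exp\int_0^t(\sigma+a+h)$.
Equation \eqref{eq:x} becomes
\begin{equation}
\frac{d}{dt}(w\dot\psi)=-\sigma w\,(a/q-f)\,\psi.\label{eq:psi}
\end{equation}
Spikes are the zeros of $\psi$, which are simple, and starting at rest means $\dot\psi(0)=0$.

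For real $y\in L^2$, set $\chi(t)=\int_t^\infty y/\sqrt w$.
Then $B_\sigma^*y=\sqrt{aw}\,\chi$ and $\|y\|^2=\int w\dot\chi^2$.
The operators $\sigma B_\sigma B_\sigma^*$ and $M_\sigma$ have the same nonzero eigenvalues.
Hence the $\lambda_j(\sigma)$ are the max-min values of
\begin{equation}
Q[\chi]=\frac{\sigma\int wa\chi^2}{\int w\dot\chi^2},\qquad \chi(\infty)=0.\label{eq:Q}
\end{equation}

(a) There are $j$ adjacent intervals in $[0,T]$, each ending at a spike and beginning either at a spike or at rest at $t=0$.
Multiplying eq.~\eqref{eq:psi} by $\psi$ and integrating over one of them gives
\[
\int w\dot\psi^2=\sigma\int w(a/q-f)\psi^2\le\frac\sigma q\int wa\psi^2 .
\]
The restrictions of $\psi$ to these intervals, extended by zero, are admissible in eq.~\eqref{eq:Q} and do not overlap.
Thus $Q\ge q$ on their $j$-dimensional span.

(b) There is a $j$-dimensional space on which $Q>q$.
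If $\psi$ had at most $j-1$ zeros, some $\chi\ne0$ in this space would vanish at all of them.
Between zeros, eq.~\eqref{eq:psi} gives
\[
w\dot\chi^2-\frac\sigma q wa\chi^2=w(\dot\chi+\sigma x\chi)^2-\frac{d}{dt}(\sigma wx\chi^2).
\]
The term $wx\chi^2$ vanishes at $t=0$.
It tends to zero at each spike time $t_l$, because $\chi^2=o(|t-t_l|)$ there.
It also tends to zero at infinity, because $x$ is eventually bounded and $w\chi^2\le\sigma^{-1}\int_t^\infty y^2$.
Integration yields $Q[\chi]\le q$, a contradiction. $\square$

\medskip
Neurons with different relaxation rates see different spectra.
The next two lemmas compare them.

\medskip\noindent\textbf{Lemma 2.}
\emph{All $\lambda_l(\sigma)$ lie in $[0,1]$. For each $j$, the product}
\[
D_j(\sigma)=\prod_{l\ge j}\bigl(1-\lambda_l(\sigma)\bigr)
\]
\emph{is nonincreasing in $\sigma$. Moreover, $D_1(\sigma)\ge e^{-A}$.}

\medskip\noindent\emph{Proof.}
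Equation \eqref{eq:filter} has the energy balance
\[
\frac{d}{dt}|\xi|^2=|\varphi|^2-|\varphi-\sqrt a\,\xi|^2-h|\xi|^2-\sigma|\xi|^2 .
\]
Integrating over $(0,\infty)$ gives
\begin{equation}
1-M_z=R_z^*R_z,\qquad R_z\varphi=(\varphi-\sqrt a\,\xi,\ \sqrt h\,\xi).\label{eq:R}
\end{equation}
In particular $M_z\le1$.
The operator $R_z:L^2\to L^2\oplus L^2$ is holomorphic in $z$.

Let $P_d$ be orthogonal projections of rank $d\ge j$ that increase to the identity.
Let $\lambda_1^{(d)}(z)\ge\dots\ge\lambda_d^{(d)}(z)$ be the eigenvalues of $P_dM_zP_d$ on the range of $P_d$.
By eq.~\eqref{eq:R}, the squared singular values of $R_z$ on that range are $1-\lambda_l^{(d)}(z)$.
The norm of the $r$th exterior power of an operator is the product of its $r$ largest singular values \cite{simon}, so
\[
F_d(z):=\prod_{l=j}^d\bigl(1-\lambda_l^{(d)}(z)\bigr)=\bigl\|\wedge^{d-j+1}(R_zP_d)\bigr\|^2 .
\]
As the squared norm of a holomorphic function, $F_d$ is subharmonic.

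By the max-min principle, $\lambda_l^{(d)}(z)$ increases to $\lambda_l(\mathrm{Re}\,z)$ as $d\to\infty$.
Thus $F_d(z)$ decreases to $D_j(\mathrm{Re}\,z)\in[0,1]$, and this limit is subharmonic too.
By the three-lines theorem, a bounded subharmonic function of $\mathrm{Re}\,z$ alone is convex in $\mathrm{Re}\,z$ \cite{ransford}.
A bounded convex function on $(0,\infty)$ is nonincreasing.

Finally, $-\ln(1-\lambda)\le\lambda/(1-\lambda)$ and eq.~\eqref{eq:trace} give, for all large $\sigma'$,
\[
D_1(\sigma)\ge D_1(\sigma')\ge\exp\bigl[-A/(1-\|M_{\sigma'}\|)\bigr].
\]
Letting $\sigma'\to\infty$ completes the proof. $\square$

\medskip\noindent\textbf{Lemma 3.}
\emph{For all $j$ and all $\sigma,\sigma'>0$,}
\[
\lambda_j(\sigma')\ge\min(\sigma/\sigma',\,\sigma'/\sigma)\,\lambda_j(\sigma).
\]

\noindent\emph{Proof.}
Take $\sigma<\sigma'$; we compare the two operators in both directions.
Let $\xi=B_\sigma\varphi$ and $\xi'=B_{\sigma'}\varphi$ have norms $X$ and $X'$.
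Subtract their equations, multiply by the conjugate of $\xi-\xi'$, and integrate:
\[
\mathrm{Re}\,\langle\xi-\xi',\,\sigma'\xi'-\sigma\xi\rangle=\int(a+h)|\xi-\xi'|^2\ge0 .
\]
The Cauchy--Schwarz inequality gives $(X-X')(\sigma X-\sigma'X')\le0$, so $X'\le X\le(\sigma'/\sigma)X'$.
Hence $M_\sigma\ge(\sigma/\sigma')M_{\sigma'}$ and $M_{\sigma'}\ge(\sigma/\sigma')M_\sigma$.
The max-min principle gives the claim. $\square$

\section{Effects of Heterogeneity on the Cost of Spikes}

A \emph{target} is a list $n=(n_1,\dots,n_N)$ of nonnegative integers.
Let $A_{\min}(n)$ be the infimum of $A$ over all $g_e$, $g_h$ and $u_i$ allowed by (A3) for which every neuron $i$, started at rest, fires at least $n_i$ times.
For $1\le j\le\max_in_i$, define
\[
c_j^*=\max\{c_i:\ n_i\ge j\}.
\]
This is the cost of the least excitable neuron that must fire a $j$th spike.

\subsection{Heterogeneous Thresholds and Bias Currents}

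A simple way to meet a target is to deliver one isolated pulse for each $j$, of size just above $c_j^*$.
We first determine when this is optimal.

\medskip\noindent\textbf{Theorem 1.}
\emph{Under (A1)--(A3), the identity}
\begin{equation}
A_{\min}(n)=\sum_jc_j^*\label{eq:law}
\end{equation}
\emph{holds for every target if and only if the population is ordered.
In particular, it holds if the neurons differ only in $v_\theta$, or only in $I$.}

\medskip\noindent\emph{Proof.}
Set $g_h=u_i=0$ and apply pulses of sizes $c_1^*+\epsilon,\ c_2^*+\epsilon,\dots$, separated by long gaps.
Neuron $i$ fires and returns close to rest after each of the first $n_i$ pulses.
Thus $A_{\min}\le\sum_jc_j^*$ in any population.
Appendix A explains why instantaneous pulses may be used.

Now let the population be ordered, and take any input that meets the target by time $T$.
Among the neurons with $n_i\ge j$ and $c_i=c_j^*$, let $\sigma_j^*$ be the largest relaxation rate.
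The sets $\{i:n_i\ge j\}$ shrink as $j$ grows, so the ordering gives $\sigma_1^*\ge\sigma_2^*\ge\cdots$.
Lemma 1(a) gives $1-\lambda_j(\sigma_j^*)\le e^{-c_j^*}$.
Together with Lemma 2, this yields
\[
D_j(\sigma_j^*)\le e^{-c_j^*}D_{j+1}(\sigma_j^*)\le e^{-c_j^*}D_{j+1}(\sigma_{j+1}^*).
\]
For the last $j$ we use $D_{j+1}\le1$ in place of the second step.
Chaining these inequalities gives
\begin{equation}
e^{-A}\le D_1(\sigma_1^*)\le\exp\Bigl(-\sum_jc_j^*\Bigr),\label{eq:chain}
\end{equation}
which proves eq.~\eqref{eq:law}.

If the population is not ordered, Appendix A gives a target and a pair of pulses that meets it with $A<\sum_jc_j^*$. $\square$

\medskip
As an example, take $v_r=-60$ mV, $E_e=0$, $I=0$, and thresholds of $-50$, $-40$ and $-30$ mV.
Ask for four, two and one spikes, respectively.
No single one of these demands needs more than $A\approx0.81$.
Meeting all three with one input needs $A\approx1.46$, whatever the waveform and the inhibition.

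\subsection{Linearization of the Response to Time-Dependent Input}

We next ask whether the linearization found in \cite{gsk} for steady input has a counterpart for time-dependent input.
Consider a continuum of neurons spread uniformly in cost, and let $n(c)$ be the total number of spikes fired by the neuron of cost $c$.
The population response is
\[
\mathcal N=\int_0^\infty n(c)\,dc .
\]

\noindent\textbf{Theorem 2.}
\emph{Assume (A1)--(A3) and $g_h=u_i=0$. Let $a$ have compact support, and let all neurons start at rest.}

\emph{(a) If all neurons have the same relaxation rate, then $\mathcal N=A$ for every waveform.}

\emph{(b) Let $I=0$ and let the neurons differ only in $v_\theta\in(v_r,E_e)$. If $g_e$ is smooth, supported in $(0,\infty)$, and at most $\epsilon k(E_e-v_r)$ with $0<\epsilon<1$, then}
\[
\tfrac12\bigl(1-\tfrac12\sqrt\epsilon\bigr)^2A\le\mathcal N\le A .
\]

\noindent\emph{Proof.}
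(a) By Lemma 1, the set $\{c:n(c)\ge j\}$ is, up to an endpoint, the interval from $0$ to $-\ln(1-\lambda_j(\sigma))$.
Hence $\mathcal N=-\ln D_1(\sigma)$.
By Lemma 2, this is at most $A$ and is nondecreasing in $\sigma$.

Fix $c<A$ and a time $T$ after the input ends.
As $\sigma\to0$, eq.~\eqref{eq:x} gives $x(T)\to(1-e^{-A})/q>1$, so the neuron fires for small $\sigma$.
Lemma 1(a) then gives $-\ln D_1(\sigma)\ge c$ for small $\sigma$, and therefore for all $\sigma$.
Let $c\to A$.

(b) We have $\mathcal N\le\sum_j\sup\{c:n(c)\ge j\}$, where an empty supremum is zero.
Theorem 1, applied to finite subpopulations, bounds this sum by $A$.
The lower bound follows from an inequality of Schmincke \cite{schmincke} and is derived in Appendix B. $\square$

\medskip
A population with one time constant and uniformly spread costs is thus an exact integrator of conductance.
With pure threshold heterogeneity, timing changes the response by at most a factor that tends to two for small conductances.
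For identical neurons no such bound exists, since a sufficiently slow input evokes no spikes.

\subsection{Heterogeneous Time Constants}

If both $k$ and $v_\theta$ vary, the population need not be ordered, and the same excitation can be used more than once.
To quantify the saving, let $\rho_1<\dots<\rho_p$ be the distinct relaxation rates and set
\begin{equation}
S=1+\sum_{l=1}^{p-1}\frac{\rho_{l+1}-\rho_l}{\rho_{l+1}+\rho_l}\le1+\frac12\ln\frac{\rho_p}{\rho_1}.\label{eq:S}
\end{equation}
The inequality follows from $\tanh y\le y$ for $y\ge0$.
We call $S$ the effective number of time constants.
It is the diversity index of Solow and Polasky \cite{solow}, also called the magnitude \cite{leinster}, of the set $\{\ln\rho_l\}$.

\medskip\noindent\textbf{Theorem 3.}
\emph{Under (A1)--(A3), every population and every target satisfy}
\begin{equation}
A_{\min}(n)\ge\frac1S\sum_j\bigl(1-e^{-c_j^*}\bigr).\label{eq:div}
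\end{equation}
\emph{There are populations with arbitrarily large $S$, and nonzero targets for them, for which $A_{\min}$ is at most $81$ times the right-hand side.}

\medskip\noindent\emph{Proof.}
We use the weights that define the magnitude of a subset of the line \cite{leinster}.
Let $\eta_l$ be the $l$th summand in eq.~\eqref{eq:S}, let $\eta_0=\eta_p=1$, and put $\omega_l=(\eta_{l-1}+\eta_l)/2$.
Then $\sum_{l=1}^p\omega_l=S$, and for every $r$,
\begin{equation}
\sum_{l=1}^p\omega_l\min(\rho_l/\rho_r,\,\rho_r/\rho_l)=1.\label{eq:weights}
\end{equation}
To check this, collect the terms that contain each $\eta_l$.
For $1\le l<r$ they equal $(\rho_{l+1}-\rho_l)/(2\rho_r)$, and together with the $\eta_0$ term they sum to $1/2$.
For $r\le l<p$ they equal $\frac12\rho_r(\rho_l^{-1}-\rho_{l+1}^{-1})$, and together with the $\eta_p$ term they sum to $1/2$.

Take an input that meets the target.
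For each $j$, choose a neuron with $n_i\ge j$ and cost $c_j^*$, and let $\rho_r$ be its rate.
Lemma 1(a), Lemma 3 and eq.~\eqref{eq:weights} give
\[
1-e^{-c_j^*}\le\lambda_j(\rho_r)\le\sum_l\omega_l\lambda_j(\rho_l).
\]
By eq.~\eqref{eq:trace}, the right-hand side sums over $j$ to at most $SA$.
The examples use an input supported on a stage of the Cantor set and are given in Appendix C. $\square$

\medskip
For bounded costs, $1-e^{-c}$ is comparable to $c$.
The factor saved relative to isolated pulses then grows at most logarithmically with the range of time constants, and this growth does occur.

\subsection{Persistent Activity in Excitatory-Inhibitory Circuits}

We now let the population excite itself through
\begin{equation}
a(t)=a_0(t)+\frac\gamma N\sum_{i=1}^N\sum_lK_i(t-t_{i,l}).\label{eq:net}
\end{equation}
Here $t_{i,l}>0$ are the spike times of neuron $i$.
The kernels $K_i\ge0$ are bounded, vanish for negative times, and have integral one; they may contain axonal delays.
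The term $a_0\ge0$ collects external stimuli and the effect of earlier spikes, and has a finite integral $A_0$.
The synapse of \cite{gsk} has $K_i(t)=e^{-t/\tau_s}/\tau_s$ for $t\ge0$, and $\gamma=gJ\tau_s/C$.
The conductance $g_h$ may be generated by any circuit of interneurons that projects equally to all $N$ cells.

Label the neurons so that $c_1\le\dots\le c_N$, and define
\begin{equation}
\gamma_c=\min_{1\le m\le N}\frac{Nc_m}{m}.\label{eq:gc}
\end{equation}
The condition $\gamma>\gamma_c$ says that, for some $m$, the combined output of the $m$ cheapest neurons exceeds the cost of each of them.
Conditions of this type are familiar from binary threshold models \cite{granovetter}.

\medskip\noindent\textbf{Theorem 4.}
\emph{Assume (A1)--(A3), and let the population be ordered.}

\emph{(a) If $\gamma<\gamma_c$, then for all kernels, all $g_h$ and $u_i$, and all initial states, the mean number of spikes per neuron over all time is at most $(A_0+\gamma_c)/(\gamma_c-\gamma)$.}

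\emph{(b) If $\gamma>\gamma_c$ and $g_h=u_i=0$, there are exponential kernels with a common decay time and neuron-specific delays for which the network has a periodic spiking solution without external stimuli.}

\medskip\noindent\emph{Proof.}
(a) Let $n_i$ be the spike counts in $[0,T]$ and let $\bar n$ be their mean.
Define $c_j^*$ from the counts $\max(n_i-1,0)$.
By the second case of Lemma 1(a), eq.~\eqref{eq:chain} holds for these counts from any initial state.
By eq.~\eqref{eq:gc}, at most $Nc/\gamma_c$ neurons have a cost of $c$ or less.
So at most $Nc_j^*/\gamma_c$ neurons have $n_i-1\ge j$.
Summing over $j$ gives
\begin{equation}
\gamma_c(\bar n-1)\le\sum_jc_j^*\le\int_0^Ta\,dt.\label{eq:gain}
\end{equation}
By eq.~\eqref{eq:net}, the last integral is at most $A_0+\gamma\bar n$.
Solving for $\bar n$ gives the stated bound for every $T$.

(b) The construction is given in Appendix A. $\square$

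\medskip
For a population that is not ordered, the same argument with eq.~\eqref{eq:div} proves part (a) with $\gamma_c$ replaced by $S^{-1}\min_m Nq_m/m$.

How does $\gamma_c$ compare with the coupling at which steady asynchronous activity first exists?
Under constant $a$, with $g_h=u_i=0$, neuron $i$ fires at the rate
\begin{equation}
\nu_i(a)=\frac1{2\pi}\bigl[4\sigma_ia/q_i-(\sigma_i+a)^2\bigr]_+^{1/2}.\label{eq:rate}
\end{equation}
Let $\bar\nu$ be the mean of these rates.
The stationary mean-field equation $a=\gamma\bar\nu(a)$ first has a positive solution at $\gamma_{\rm as}=\min_{a>0}a/\bar\nu(a)$.
For neurons that differ only in threshold, Appendix D shows that
\begin{equation}
\gamma_c\le\gamma_{\rm as}\le\frac{2\pi\sinh(c_m/2)}{c_m}\,\gamma_c,\label{eq:compare}
\end{equation}
where $m$ attains the minimum in eq.~\eqref{eq:gc}.
The factor is below $3.21$ if every $v_i^+$ lies at most halfway between $v_i^-$ and $E_e$.
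In that case, no rhythm or irregular state can persist at a coupling below $\gamma_{\rm as}/3.21$, whatever the threshold distribution.

As an illustration, take the regular-spiking voltages of \cite{gsk}, $v_r=-60$ mV and $E_e=0$, with $I=0$.
Let the thresholds be evenly spread over $-40\pm\Delta$ mV, and let $N\to\infty$.
For $\Delta\le10$ we find $\gamma_c=\ln[60/(40-\Delta)]$ (Appendix D).
This rises from $0.41$ to $0.69$ as $\Delta$ goes from $0$ to $10$.
Bounding each neuron separately by $n_i\le A/c_i$ would replace $\gamma_c$ with the harmonic mean of the costs, which falls from $0.41$ to $0.36$.
The joint constraint of Theorem 1 is therefore what reveals that heterogeneity protects this network from persistent activity.

\section{Conclusion}

Under (A1)--(A3), two numbers per neuron govern what a shared excitatory conductance can achieve: the cost of a spike and the rate of relaxation.
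Heterogeneity in thresholds or in bias currents makes the two increase together.
Isolated pulses are then optimal, and recurrent activity has an explicit critical coupling.
A population can do better only if some less excitable cells are also slower, and the saving is limited by its effective number of time constants.

Several cases remain open.
The periodic solution in Theorem 4(b) uses tuned delays, and we do not claim that it is stable.
For a prescribed kernel, $\gamma_c$ is only a lower bound on the coupling needed for persistence.
Our proofs also do not cover finite reset potentials, neuron-specific conductances, or depolarizing recovery currents.

\appendix

\section{Appendixes}

\subsection{Appendix A: Pulse constructions}

Throughout this appendix $g_h=u_i=0$.
Equation \eqref{eq:x} defines a flow on the circle $\mathbb R\cup\{\infty\}$.
When a bounded input with integral $\alpha$ concentrates at one time, this flow converges uniformly to the one with the jump \eqref{eq:pulse}.
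The constructions below use only strict inequalities, so they remain valid for sufficiently brief bounded pulses.

Between pulses, the variable $\zeta=x/(1-x)$ obeys $\dot\zeta=-\sigma\zeta$.
States above threshold have $\zeta<-1$, and a spike occurs when $\zeta$ passes through $-1$.

\emph{Populations that are not ordered.}
Label two neurons so that $c_1>c_2$ and $\sigma_1<\sigma_2$.
Take the target $n_1=1$, $n_2=2$, with all other entries zero, so that $\sum_jc_j^*=c_1+c_2$.
Fix $\bar\sigma\in(\sigma_1,\sigma_2)$ and put $\epsilon=e^{-\bar\sigma L}$ for a large time $L$.
Apply a pulse of size $c_2+\epsilon$ at time $0$ and a pulse of size $c_1-2\epsilon$ at time $L$.

After the first pulse, neuron 2 is above threshold by an amount of order $\epsilon$, so $-\zeta$ is of order $1/\epsilon$.
At time $L$, the value of $-\zeta$ is of order $e^{(\bar\sigma-\sigma_2)L}$, which tends to zero.
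Neuron 2 has therefore fired and is close to rest.
The second pulse fires it again, since $c_1>c_2$.

After the first pulse, neuron 1 is close to $x=q_2/q_1\in(0,1)$.
At time $L$, its $x$ is positive and of order $e^{-\sigma_1L}\gg\epsilon$.
The second pulse moves it to $1+e^{-c_1+2\epsilon}x-O(\epsilon)>1$, so it fires.
The target is met with $A=c_1+c_2-\epsilon$.
This completes the proof of Theorem 1.

\emph{Persistent activity.}
Let $\gamma>\gamma_c$, and let $m$ be the largest index with $\gamma m/N>c_m$.
Put $\alpha=\gamma m/N$.
Then $c_i<\alpha$ for $i\le m$, while $c_i\ge\gamma i/N>\alpha$ for $i>m$.

Choose $\delta>0$ so small that a pulse of size $\alpha$ maps $[-\delta,\delta]$ strictly above threshold for $i\le m$, and strictly below it for $i>m$.
Choose $L$ so large that free evolution for time $L$ carries all these images into $(-\delta,\delta)$.
On the way, each neuron $i\le m$ fires exactly once and the others do not fire.

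Let $K(t)=e^{-t/\tau_s}/\tau_s$ for $t\ge0$ and $K(t)=0$ otherwise.
Drive every neuron with
\[
a(t)=\alpha\sum_{l\in\mathbb Z}K(t-lL).
\]
For small $\tau_s$, the period map of each neuron still sends $[-\delta,\delta]$ into itself, with the same number of spikes.
It therefore has a fixed point.
On the resulting periodic orbits, neuron $i\le m$ fires at the times $t_i+lL$ with $0<t_i<L$, and the other neurons are silent.

Give neuron $i\le m$ the delay $L-t_i$, so that $K_i(t)=K(t-L+t_i)$, and give the others any delay.
The recurrent input produced by these spike trains is exactly $a(t)$.
This proves Theorem 4(b).

\subsection{Appendix B: Lower bound for threshold heterogeneity}

We use the following result \cite{schmincke}.
If $V$ is real, smooth and compactly supported, the negative eigenvalues $-\kappa_j^2$ of $-d^2/dt^2-V$ on the line satisfy $\sum_j\kappa_j\ge\frac14\int V$.

In the setting of Theorem 2(b), $\sigma=\sigma_Eq$ with $\sigma_E=k(E_e-v_r)/C$, and $a\le\epsilon\sigma_E$.
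Extend $\psi$ to negative times as a constant.
By eq.~\eqref{eq:psi}, the function $\phi=\sqrt w\,\psi$ decays at $-\infty$ and solves $H_\sigma\phi=-\frac14\sigma^2\phi$, where
\[
H_\sigma=-\frac{d^2}{dt^2}-a\Bigl(\sigma_E-\frac\sigma2-\frac a4\Bigr)+\frac{\dot a}2 .
\]
By Sturm's oscillation theorem, the neuron's spike count equals the number of eigenvalues of $H_\sigma$ below $-\sigma^2/4$.

Put $\sigma_0=(2\sqrt\epsilon-\epsilon)\sigma_E<\sigma_E$.
The neuron with $\sigma=\sigma_0$ never fires, because eq.~\eqref{eq:x} gives $\dot x\le0$ at $x=\sqrt\epsilon\,\sigma_E/\sigma_0$.
For $\sigma\le\sigma_0$ we have $H_\sigma\le H:=-d^2/dt^2-V$, with
\[
V=\sigma_E\bigl(1-\tfrac12\sqrt\epsilon\bigr)^2a-\tfrac12\dot a .
\]
Taking $\sigma=\sigma_0$ shows that all negative eigenvalues $-\kappa_j^2$ of $H$ satisfy $2\kappa_j\le\sigma_0$.
For $\sigma\le\sigma_0$, the spike count is at least the number of $j$ with $2\kappa_j>\sigma$.
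Since $dc\ge dq=d\sigma/\sigma_E$, we obtain
\[
\mathcal N\ge\frac2{\sigma_E}\sum_j\kappa_j\ge\frac1{2\sigma_E}\int V=\tfrac12\bigl(1-\tfrac12\sqrt\epsilon\bigr)^2A .
\]

\subsection{Appendix C: An input that serves many time constants}

Fix an integer $L\ge1$ and a unit of time.
For $l=0,\dots,L$, take one neuron with
\[
\sigma_l=3^l,\qquad q_l=2^{-l}/81,\qquad n_l=2^l .
\]
These values can be realized by choosing $v_{\theta,l}$ and $k_l$.
Then $S=1+L/2$ and $\sum_j(1-e^{-c_j^*})=S/81$.
The right-hand side of eq.~\eqref{eq:div} is thus $1/81$, and it remains to meet the target with $A=1$.

Set $g_h=u_i=0$.
Let $a$ be the uniform probability density on stage $L$ of the middle-thirds Cantor construction in $[1,2]$.
Stage $l$ consists of $2^l$ intervals of length $3^{-l}$, each carrying mass $2^{-l}$ and separated by gaps of at least $3^{-l}$.

For each such interval, let $\chi$ equal one on the interval and fall linearly to zero over a distance $3^{-l}/2$ on both sides.
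These $2^l$ functions do not overlap, and each has $\int\dot\chi^2=4\cdot3^l$.
For $\sigma=\sigma_l$, the weight $w$ varies by a factor of at most $e^3$ on each support.
Equation \eqref{eq:Q} gives
\[
Q[\chi]\ge\frac{3^l\,2^{-l}}{4\cdot3^l\,e^3}>q_l ,
\]
since $4e^3<81$.
Hence $\lambda_{2^l}(\sigma_l)>q_l$, and by Lemma 1(b) neuron $l$ fires at least $2^l$ times.
This completes the proof of Theorem 3.

\subsection{Appendix D: Asynchronous states and the numerical example}

Apply eq.~\eqref{eq:gain} to a constant input and let $T\to\infty$.
This gives $\gamma_c\bar\nu(a)\le a$, which is the first inequality in eq.~\eqref{eq:compare}.

For the second, note that in the original variables the bracket in eq.~\eqref{eq:rate} equals
\[
C^{-2}\bigl\{4k[I+g_e(E_e-v_r)]-[k(v_{\theta,i}-v_r)+g_e]^2\bigr\}.
\]
It decreases with $v_{\theta,i}$, so $\bar\nu\ge(m/N)\nu_m$.
Since $2/q_m-1=\coth(c_m/2)$, the choice $a=\sigma_m\tanh(c_m/2)$ gives $a/\nu_m=2\pi\sinh(c_m/2)$.
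Thus $\gamma_{\rm as}\le(N/m)\,2\pi\sinh(c_m/2)$, and $N/m=\gamma_c/c_m$.

In the numerical example, the cost at quantile $y\in(0,1]$ is $c(y)=\ln[60/(40+\Delta-2\Delta y)]$, and $\gamma_c=\min_yc(y)/y$.
Because $c$ is convex, $yc'(y)-c(y)$ is nondecreasing.
At $y=1$ it equals
\[
\frac{2\Delta}{40-\Delta}-\ln\frac{60}{40-\Delta}.
\]
This increases with $\Delta$ and equals $2/3-\ln2<0$ at $\Delta=10$.
For $\Delta\le10$, the ratio $c(y)/y$ is therefore decreasing, and $\gamma_c=c(1)$.

\end{document}
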